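\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\msig}{\mathbf{\Sigma}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\Op}{\mathcal{O}_P}
\newcommand{\LP}{\text{LPBIC}}
\DeclareMathOperator{\sign}{sign}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{A Three-Point Proof of Consistency for the LASSO-Penalized BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The consistency theorem for the LASSO-penalized BIC (LPBIC) says that a maximizer of the criterion lying within $\mathcal{O}(n^\kappa)$ of the true parameter recovers the zeros of that parameter. In this paper, the theorem is proved by comparing the maximizer with two points, obtained by deleting and by doubling one coordinate. If the assumed bound on the log-likelihood derivatives is free of $n$, as it is worded, this gives the theorem for every $\kappa<0$ in any dimension. If the bound is allowed to be of order $n$, it gives the theorem for $\kappa\le-1/2$. A counterexample shows that the statement is then false for every $\kappa\in(-1/2,0)$, although it remains true for models that do not change with $n$.
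\end{abstract}

\section{Introduction}\label{se:intro}

Let $\vx_1,\ldots,\vx_n$ be independent draws from a mixture of $G$ Gaussian distributions on $\mathbb{R}^p$. The log-likelihood is
\[
l(\vt)=\sum_{i=1}^n\log\sum_{g=1}^G\pi_g\phi(\vx_i\mid\vmu_g,\msig_g),
\]
where $\vt=(\theta_1,\ldots,\theta_\nu)$ lists the free mixing proportions, means and covariance parameters. The BIC \citep{schwarz} subtracts $\log n$ from $2l$ for every parameter. With large $p$ in mind, \cite{bm} proposed the LPBIC, which charges only for non-zero parameters and adds a term derived from a LASSO penalty on the means. Their theorem, which we take from the arXiv version, concerns a maximizer of the LPBIC within $\mathcal{O}(n^\kappa)$ of the true parameter. It asserts that the true zeros are estimated by zero (Part~a) and that the other parameters are estimated consistently (Part~b).

Their argument for Part~a adapts that of \cite{khalili}. It removes all spurious coordinates at once, expands the likelihood and then the score, assesses the order of each penalty term, and passes through a restricted maximizer. For Part~b they refer to \cite{fan}. \cite{bm2} later took a similar route for an adaptive criterion. One step of the original argument needs care: the saving in penalty is taken to be of order $n^\alpha\log n$, where $p=\mathcal{O}(n^\alpha)$. The saving from $K$ spurious coordinates is $K\log n$, however, and $K$ may be~$1$. Indeed, a charge of $\log n$ can be too small in high-dimensional regression \citep{chen,kim}.

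A different idea is familiar in optimization. \cite{cxy} showed that the non-zero entries of a minimizer of a non-convex penalized least squares problem cannot be small, and \cite{nikolova} gave such a bound for the penalty that counts non-zero entries. We borrow this idea and obtain the bound for the LPBIC from one second difference. No estimate of the score is needed, and the penalty on all other coordinates cancels.

The inequality is stated in Section~\ref{se:method} and the theorem in Section~\ref{se:asymp}. Two examples mark the limits of the theorem (Section~\ref{se:ex}), and a discussion follows (Section~\ref{se:disc}). The inequality and the theorem are proved in the appendices.

\section{Method}\label{se:method}

Let $\lambda_n\ge0$ be the tuning parameter and put $a_n=2n\lambda_n/G$. The criterion is
\begin{equation}\label{eq:lpbic}
\LP(\vt)=2l(\vt)-\tilde\rho(\vt)\log n-a_n\sum_{g,j:\,\mu_{gj}\ne0}\left[|\mu_{gj}|+\frac{v_{gj}}{|\mu_{gj}|}-\sign(\mu_{gj})\right],
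\end{equation}
where $\tilde\rho(\vt)$ counts the non-zero entries of $\vt$, and $v_{gj}>0$ is the $j$th diagonal entry of the inverse unit information matrix for $\vmu_g$. Write the true parameter as $\vt_0=(\vt_{01},\vt_{02})$, where $\vt_{02}=\mathbf{0}$ collects its zeros, and split any other parameter as $(\vt_1,\vt_2)$ along the same coordinates.

We take the unit information for $\vmu_g$ to be that of one observation from component $g$, so that $v_{gj}=(\msig_g)_{jj}$. What matters is that the weights are positive and do not involve $\vt_2$, whose entries are means or off-diagonal covariances. Weights computed from any positive-definite information matrix at a preliminary estimate have the same two properties. When $\vt_2$ consists of means, as in the original proof, the covariance matrices may be parameterized in any way, e.g., by factor analyzers.

\begin{lemma}
Let $r=\|\tilde\vt-\vt_0\|$. Suppose that $\LP(\vt)\le\LP(\tilde\vt)$ and $\max_j|\partial^2l(\vt)/\partial\theta_j^2|\le M_2$ whenever $\|\vt-\vt_0\|\le2r$. Then every non-zero entry $t$ of $\tilde\vt_2$ satisfies
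\begin{equation}\label{eq:gap}
2M_2t^2\ \ge\ \log n+a\left[\frac{3v}{2|t|}-\sign(t)\right]\ \ge\ \log n-a_n,
\end{equation}
where $(a,v)=(a_n,v_{gj})$ if $t=\tilde\mu_{gj}$, and $a=v=0$ if $t$ is not a mean.
\end{lemma}

In words, a small coordinate that was worth its price of $\log n$ would be worth doubling, because that price is not paid twice. The derivation is in Appendix~\ref{se:appA}.

\section{Asymptotic Properties}\label{se:asymp}

\subsection{Properties}

The dimension $p$ and the parameter $\vt_0$ may depend on $n$. We say that a statement holds \emph{near $\vt_0$} if it holds for all $\vt$ with $\|\vt-\vt_0\|=\mathcal{O}(n^\kappa)$. Precisely, for each fixed $C$, the ball $\|\vt-\vt_0\|\le Cn^\kappa$ eventually lies in the parameter space, and the statement holds throughout this ball with probability tending to~$1$. Apart from identifiability, which we do not use, the assumptions of \cite{bm} are as follows.
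\begin{enumerate}[I]
\item The dimension is $p=\mathcal{O}(n^\alpha)$, and $\lambda_n=o(\log n/n)$, so that $a_n=o(\log n)$.
\item Near $\vt_0$, the first and second partial derivatives of $l$ are bounded in absolute value by finite numbers $M_1$ and $M_2$, which may depend on $\kappa$ and on the data.
\item The Fisher information matrix $I(\vt)$ is positive-definite.
\end{enumerate}
They also require $\kappa<\min[0,(\alpha-1)/2]$.

Assumption~II has two readings. Its wording shows no dependence on $n$, which gives $M_2=\Op(1)$. This is very restrictive, because $l$ is a sum of $n$ terms. The original proof applies the bound to each observation, which gives $M_2=\Op(n)$. We treat both.

\begin{theorem}
Assume I to III and let $\kappa<0$. Let $\tilde\vt$ be an estimate with $\|\tilde\vt-\vt_0\|=\Op(n^\kappa)$ such that $\LP(\tilde\vt)\ge\LP(\vt)$ for $\vt$ near $\vt_0$.
\begin{description}
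\item[Part a] $\mathrm{P}(\tilde\vt_2=\mathbf{0})\to1$ in each of the following cases:
\begin{enumerate}[(i)]
\item $M_2=\Op(1)$;
\item $M_2=\Op(n)$ and $\kappa\le-1/2$;
\item $G$, $p$ and $\vt_0$ do not depend on $n$.
\end{enumerate}
\item[Part b] $\|\tilde\vt_1-\vt_{01}\|\to0$ in probability.
\item[Part c] If $M_2=\Op(n)$, the number $K$ of non-zero entries of $\tilde\vt_2$ is $\Op(n^{2\kappa+1}/\log n)$. In particular, $K=o_P(n^\alpha)$ when $\kappa<(\alpha-1)/2$.
\end{description}
\end{theorem}

Appendix~\ref{se:appB} contains the proof. Case~(i) and Part~b give the original theorem as worded, without the condition linking $\kappa$ to $\alpha$. Under the second reading, cases (ii) and (iii) leave out models that change with $n$ when $\kappa>-1/2$. There, Part~a is false in general (Section~\ref{se:ex}). Part~c is what the condition $\kappa<(\alpha-1)/2$ does yield. If one grants the tacit premise of the original proof, that $K$ is either $0$ or at least a positive constant times $n^\alpha$, then Part~c gives Part~a over the whole original range.

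\cite{bm} present Parts a and b as the precise form of the statement that the LPBIC selects the right components and parameters. The number of components needs no separate argument in this local setting. The estimate lies in the same parameter space as $\vt_0$, and $\vt_0$ has no empty or repeated component, since either would make $I(\vt_0)$ singular. A global comparison of different values of $G$ is another problem \citep[cf.][]{keribin}, about which we claim nothing.

\subsection{Choice of $\lambda_n$}\label{se:lambda}

The term $v_{gj}/|\mu_{gj}|$ in \eqref{eq:lpbic} repels small non-zero means, as does the reciprocal LASSO of \cite{song}. It restores Part~a for any $\kappa<0$ if $\lambda_n$ is large enough. Let $\tilde\vt$ be as in the theorem, with $M_2=\Op(n)$ and $G$ fixed. Suppose that $\vt_2$ consists of means whose weights are at least a constant $v_*>0$. With probability tending to~$1$, the lemma applies (Appendix~\ref{se:appB}) and $r\le v_*/2$. If also $\tilde\vt_2\ne\mathbf{0}$, the first inequality in \eqref{eq:gap} gives $2M_2t^2\ge a_nv_*/|t|$, and so
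\[
\lambda_n\le\frac{GM_2r^3}{nv_*}=\Op(n^{3\kappa}).
\]
Hence Part~a holds whenever $\lambda_nn^{-3\kappa}\to\infty$, with no upper bound on $\lambda_n$. For the choice $\lambda_n=1/p$ used by \cite{bm}, it suffices that $\kappa<-\alpha/3$.

\section{Counterexamples}\label{se:ex}

\subsection{Overview}

This section is not needed for the proof of the theorem. In both examples $G=1$ and $\lambda_n=n^{-2}$, so $a_n=2/n$. Both models are identifiable and satisfy Assumptions I to III with $M_1,M_2=\Op(n)$. The estimate $\tilde\vt$ is a global maximizer of the LPBIC. One exists for large $n$, because the penalty is lower semicontinuous and bounded below, while $l$ is continuous with almost surely compact upper level sets.

\subsection{Small Means}

Let $p=3$, with both $\vmu$ and $\msig$ unknown, and take
\[
\vmu_0=(\delta,\delta,0)',\qquad \delta=2\sqrt{(\log n)/n},\qquad \msig_0=\mathbf{I}+5\,\mathbf{1}\mathbf{1}'.
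\]
Here $\vt_2=\mu_3$. Let $\bar\vx$ and $\mathbf{S}$ be the maximum likelihood estimates, which are within $\Op(n^{-1/2})=o_P(\delta)$ of $\vmu_0$ and $\msig_0$. Then $\tilde\vt$ minimizes the cost $D+\text{penalty}$, where
\[
D=2l(\bar\vx,\mathbf{S})-2l(\vmu,\msig)=n(\bar\vx-\vmu)'\msig^{-1}(\bar\vx-\vmu)+n\sum_{k=1}^3(\eta_k-1-\log\eta_k)
\]
and the $\eta_k$ are the eigenvalues of $\msig^{-1}\mathbf{S}$.

Consider the point $\vmu=\vmu_0-\delta\mathbf{1}=(0,0,-\delta)'$, $\msig=\mathbf{S}$. It has seven non-zero parameters, and the last term of \eqref{eq:lpbic} is $\Op(a_n/\delta)=o_P(1)$. Because $\mathbf{1}'\msig_0^{-1}\mathbf{1}=3/16$, it has $D=[3/4+o_P(1)]\log n$. The minimum cost is therefore at most $[7.75+o_P(1)]\log n$.

In particular, $D=\Op(\log n)$ at $\tilde\vt$. This forces $\eta_k=1+\Op(\delta)$ and then $\tilde\vmu=\bar\vx+\Op(\delta)$, so $\|\tilde\vt-\vt_0\|=\Op(\delta)$. Thus all six covariance parameters of $\tilde\vt$ are non-zero with probability tending to~$1$.

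On that event, suppose $\tilde\mu_3=0$. If $\tilde\mu_1\tilde\mu_2\ne0$, the cost is at least $8\log n-2a_n$. Otherwise $\vw'\tilde\vmu=0$ for $\vw=(1,0,-1)'$ or $\vw=(0,1,-1)'$. Both vectors have $\vw'\vmu_0=\delta$ and $\vw'\msig_0\vw=2$, so the Cauchy--Schwarz inequality gives
\[
D\ge\frac{n(\vw'\bar\vx)^2}{\vw'\tilde\msig\vw}=[2+o_P(1)]\log n.
\]
Either way the cost is at least $[8+o_P(1)]\log n$, and hence $\mathrm{P}(\tilde\vt_2=\mathbf{0})\to0$. Since $\delta=o(n^\kappa)$ for all $\kappa>-1/2$, Part~a fails for every $\kappa\in(-1/2,0)$ and every $\alpha\ge0$.

\subsection{High Dimension}

A lower bound on the non-zero means, or an asymptotic identifiability condition like that of \cite{chen}, would exclude the previous example. It would not exclude the following one, which rests on the known tendency of the BIC to overselect.

Let $p=n$ and $\alpha=1$, let $\msig=\mathbf{I}$ be known, and take $\vmu_0=\mathbf{0}$. The variables $Z_j=\sqrt n\,\bar x_j$ are independent standard Gaussians. Each $\tilde\mu_j$ minimizes $n(\bar x_j-s)^2+q(s)$, where $q(0)=0$ and, for $s\ne0$,
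\[
q(s)=\log n+a_n\left[|s|+1/|s|-\sign(s)\right]\ge\log n.
\]
If $\tilde\mu_j\ne0$, comparison with $s=0$ gives $Z_j^2\ge\log n$ and $|\tilde\mu_j|\le2|\bar x_j|$. Therefore
\[
\mathrm{E}\|\tilde\vmu\|^2\le4\,\mathrm{E}\left[Z_1^2;\,Z_1^2\ge\log n\right]=\mathcal{O}\left(\sqrt{(\log n)/n}\right),
\]
and $\|\tilde\vmu-\vmu_0\|=o_P(n^\kappa)$ for every $\kappa\in(-1/4,0)$.

On the other hand, if $1+\log n<Z_j^2\le n$ and $n$ is large, then $q(\bar x_j)\le\log n+a_n(2+\sqrt n)<Z_j^2$, so $\tilde\mu_j\ne0$. These $n$ conditions define independent events, each with probability of order $(n\log n)^{-1/2}$. Hence $\mathrm{P}(\tilde\vt_2=\mathbf{0})\to0$.

\section{Discussion}\label{se:disc}

The consistency of the LPBIC has been reduced to a lower bound on the size of a spurious coordinate. This bound uses three values of the criterion and the diagonal of the Hessian. It does not involve $M_1$, the dimension, or the distribution of the score. When $M_2$ is of order $n$, the range $\kappa\le-1/2$ that it gives cannot be enlarged without a further condition, such as a fixed model or a lower bound on $\lambda_n$.

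Two limitations remain. Like the original theorem, ours assumes that a maximizer exists at the stated rate. Also, the lemma uses the convention on the weights in Section~\ref{se:method}. If they were recomputed from the information of the whole mixture at each $\vt$, their variation would enter \eqref{eq:gap}, although the proof of case~(iii) would be unchanged.

\appendix

\section{Derivation of the Three-Point Inequality}\label{se:appA}

Replace the entry $t$ of $\tilde\vt$ by a number $s$ between $0$ and $2t$. The true value of this entry is $0$, so the new point is within $\sqrt{r^2+3t^2}\le2r$ of $\vt_0$. Up to a constant, its LPBIC is $2f(s)-q(s)$, where $f(s)$ is its log-likelihood, $q(0)=0$, and
\[
q(s)=\log n+a\left[|s|+v/|s|-\sign(s)\right]\qquad(s\ne0).
\]
The value at $s=t$ is at least the values at $s=0$ and $s=2t$. Adding these two inequalities gives
\[
2q(t)-q(2t)\le2\left[2f(t)-f(0)-f(2t)\right]\le2M_2t^2,
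\]
where the last step holds because $|f''|\le M_2$. The left-hand side equals $\log n+a[3v/(2|t|)-\sign(t)]$, which proves \eqref{eq:gap}. \qed

\section{Proof of the Theorem}\label{se:appB}

Put $r=\|\tilde\vt-\vt_0\|=\Op(n^\kappa)$. Part~b holds because $\|\tilde\vt_1-\vt_{01}\|\le r$ and $\kappa<0$.

For each $C$, the hypotheses of the lemma fail with probability at most $\mathrm{P}(2r>Cn^\kappa)+o(1)$. As $C$ is arbitrary, they hold with probability tending to~$1$. Summing \eqref{eq:gap} over the $K$ non-zero entries of $\tilde\vt_2$ then gives
\[
K(\log n-a_n)\le2M_2r^2,\qquad\text{where } a_n=o(\log n).
\]
This proves Part~c. In cases (i) and (ii) we have $M_2r^2=\Op(1)$, so $K=\Op(1/\log n)$. Since $K$ is an integer, $\mathrm{P}(K=0)\to1$.

\medskip

Case~(iii) follows from the classical argument for the BIC \citep[e.g.,][]{nishii}, which we include for completeness. On a small fixed ball about $\vt_0$, the first two derivatives of the log-density of a Gaussian mixture are continuous in $\vt$ and bounded by a polynomial in the observation. Its expected Hessian at $\vt_0$ is $-I(\vt_0)$. By Assumption~III, dominated convergence and the law of large numbers, there are a constant $c>0$ and a smaller fixed ball on which $\nabla^2l\preceq-cn\mathbf{I}$ with probability tending to~$1$. The score $\mathbf{U}=\nabla l(\vt_0)$ has $\mathrm{E}\|\mathbf{U}\|^2=n\operatorname{tr}I(\vt_0)$. So, with probability tending to~$1$,
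\[
2l(\tilde\vt)-2l(\vt_0)\le2\|\mathbf{U}\|r-cnr^2\le\|\mathbf{U}\|^2/(cn)=\Op(1).
\]
Because $r\to0$ in probability, we also have $\tilde\rho(\tilde\vt)\ge\tilde\rho(\vt_0)+K$ with probability tending to~$1$. The sum in \eqref{eq:lpbic} is at least $-Gp$ at $\tilde\vt$ and is a constant at $\vt_0$. Hence $\LP(\tilde\vt)\ge\LP(\vt_0)$ gives $K\log n\le\Op(1)+\mathcal{O}(a_n)=o_P(\log n)$, and again $\mathrm{P}(K=0)\to1$. \qed

\end{document}
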